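# COMPUTING THE ANALYTIC CENTER AFTER A DEEP CUT: THE LIMITS OF A SINGLE DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cut of depth $\Delta\ge0$ is added to a polytope with $n$ constraints in $\mathbb R^m$ whose analytic center is approximately known, and leaves a nonempty interior. Gonzaga and Cardia asked how large $\Delta$ may be if the new center is to be found with one decomposition of the Newton matrix, and reached $0.52$ with one Newton step. We find the limit for deterministic methods that access the constraints only by solving Newton systems, counting these solves and no other work. It is given by a ratio test. If the affine-scaling ray meets the new polytope, as it always does for $\Delta\le1$, one decomposition is enough. The worst-case number of back substitutions needed for a proximity $\beta\le1/4$ is then $\Theta\big(R^2+\ell/\log(2+\ell/R^2)\big)$, where $R=1+\Delta$ and $\ell=\log(1/\beta)$. If the ray from an exact center misses the new polytope, then for some polytope with the same scaled ray, $\min\{m,n-m\}-2$ further solves do not even produce a feasible point, however many decompositions are used. This happens at every depth greater than one.

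**1. Introduction.** Let

$$\Omega=\{y\in\mathbb R^m\mid A^Ty\le c\},\qquad \tilde\Omega=\{y\in\Omega\mid a^Ty\le K\}$$

be a polytope with $n$ constraints and the polytope left by a cut. Both are assumed to have interior points. We are given an approximate analytic center $y^0$ of $\Omega$, with $a^Ty^0\ge K$, and we want an approximate analytic center of $\tilde\Omega$. The *depth* $\Delta$ of the cut is the distance from $y^0$ to the cutting hyperplane, in the norm whose unit ball is the Dikin ellipsoid at $y^0$.

A cutting plane method based on analytic centers meets this problem in every iteration, and its main expense is the decomposition of Newton matrices. One would therefore like to know which cuts are cheap. The usual first move is along the affine-scaling direction for the cost $a$, as in Mitchell and Todd [10]. Gonzaga and Cardia [5, Sec. 5] state the *inverse problem*: find the deepest cut that can be introduced with one decomposition. With two back substitutions they guarantee the depth $0.52$, provided that $y^0$ is the exact center and that the final proximity may be as large as $1$. They report that this agrees with Goffin and Vial [3].

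More steps allow deeper cuts. Mokhtarian and Goffin [11] use $O(1)$ steps for cuts that go halfway to tangency with a primal-dual Dikin ellipsoid. For each fixed $\Delta<1$, comparing barrier values gives a constant bound, which grows like $\log(1/(1-\Delta))$. The bound in [5] for arbitrary cuts grows with the increase of the potential, and so with the thinness of $\tilde\Omega$. We know of no published bound that remains finite as $\Delta\to1$, and of no lower bound in terms of the depth. The lower bounds of Allamigeon *et al.* [1] concern methods that stay in a neighborhood of the central path.

We say that a cut is *within reach* if the affine-scaling ray from $y^0$ meets $\tilde\Omega$. Every cut with $\Delta\le1$ is within reach. We allow the decomposition to be used more than twice, and prove the following for the deterministic methods defined in Sec. 2, starting from a point with proximity at most $1/2$.

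1. A cut within reach can be introduced with one decomposition and a number of back substitutions that depends only on $\Delta$ and on the required proximity $\beta\le1/4$. We determine this number up to an absolute factor. For fixed $\Delta$ and $\beta\to0$ it is $(2+o(1))\log(1/\beta)/\log\log(1/\beta)$.
2. For a cut beyond reach, finding any point of $\tilde\Omega$ takes at least $\min\{m,n-m\}-1$ further solves in the worst case. This holds separately for each scaled direction at an exact center, and with any number of decompositions.

The method in the first item also minimizes convex functions whose size is bounded independently of $m$ and $n$, and this work is not counted. Two further results show that the threshold $\Delta=1$ does not depend on our way of counting. For $\Delta\le1$, an explicit starting point followed by $O(1)$ ordinary damped Newton steps is enough. On the other hand, any algorithm for the depths up to some constant greater than one can be used for all depths.

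Sec. 2 describes the scaled problem and the methods. Sec. 3 studies a small auxiliary problem, on which the algorithm of Sec. 4 is based. Sec. 5 contains the lower bounds for feasibility, and Sec. 6 the lower bound for precision and the final count.

We write $e$ for the vector of ones and $e_i$ for the coordinate vectors. Products, quotients and scalar functions of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Throughout,

$$R=1+\Delta,\qquad 0<\beta\le 1/4,\qquad \ell=\log(1/\beta).$$

**2. Scaling, proximity and methods.** Let $s^0=c-A^Ty^0>0$ and $\bar A=A\,\mathrm{diag}(s^0)^{-1}$. Let $L$ be the range of $\bar A^T$, and $P=\bar A^T(\bar A\bar A^T)^{-1}\bar A$ the projection onto $L$. The proximity of $y^0$ to the center of $\Omega$ is $\|Pe\|$. We always assume that

$$\|Pe\|\le1/2,\quad\text{and hence}\quad |e^Th|\le\|h\|/2\ \text{ for } h\in L. \tag{2.1}$$

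As in [5], set $\bar\rho=-\bar A^T(\bar A\bar A^T)^{-1}a$ and $\Delta=(a^Ty^0-K)/\|\bar\rho\|$. We use the unit vector $\rho=\bar\rho/\|\bar\rho\|\in L$. In the variable $h=-\bar A^T(y-y^0)$, the new polytope is

$$\mathcal H=\{h\in L\mid e+h\ge0,\ \sigma(h)\ge0\},\qquad \sigma(h)=-\Delta-\rho^Th .$$

Its interior $\mathcal H^0$, where the inequalities are strict, is nonempty. Its analytic center $h^*$ is the minimizer on $L$ of

$$F(h)=-\sum_{i=1}^n\log(1+h_i)-\log\sigma(h).$$

The affine-scaling ray is $\{-t\rho\mid t\ge0\}$. So the cut is within reach exactly when

$$\Delta\,\max_i\rho_i\le1. \tag{2.2}$$

Conversely, any subspace $L\subset e^\perp$ and unit vector $\rho\in L$ come from a bounded polytope with exact center $y^0=0$. Take for $A^T$ an orthonormal basis of $L$, and put $c=e$, $a=-A\rho$ and $K=-\Delta$.

**Proximity.** For $h\in\mathcal H^0$ and $s=e+h$, the proximity $\tilde\delta(h)$ is the Newton decrement of $F$ on $L$. By [5, (2.4)],

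$$\tilde\delta(h)^2=\min\{\|xs-e\|^2+(\lambda\sigma(h)-1)^2\mid x-\lambda\rho\perp L\}. \tag{2.3}$$

Let $\phi(t)=t-\log(1+t)$. We use two facts from [13, Theorems 4.1.12 and 4.1.13]. A damped Newton step decreases $F$ by at least $\phi(\tilde\delta(h))$. If $\tilde\delta(h)<1$, then

$$\|(h^*-h)/s\|\le\tilde\delta(h)/(1-\tilde\delta(h)). \tag{2.4}$$

**Methods.** A *method* receives $m,n,\beta,\Delta,\rho$ and $Pe$. Computing these takes the decomposition and the two back substitutions used in [5]. The method then performs further *solves*. In a solve it chooses a symmetric positive definite $n\times n$ matrix $M$ and a vector $g$, and receives

$$\bar A^T(\bar AM\bar A^T)^{-1}\bar AMg,$$

the projection of $g$ onto $L$ in the inner product defined by $M$. Finally it returns a vector $h$. Its choices are arbitrary deterministic functions of the data and of the earlier answers.

A method *uses a single decomposition* if $M$ is always the identity. A solve is then a back substitution $g\mapsto Pg$.

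Since $a=-\bar A\bar\rho$, the usual dual and primal-dual Newton systems for $\Omega$ and $\tilde\Omega$ are solves. Line searches are free, and no neighborhood of the central path is imposed. Algorithms that inspect the entries of $A$ in other ways are not methods in this sense.

**3. A small auxiliary problem.** In this section and the next, the cut is within reach. Define

$$s^*=e+h^*,\qquad u^*=s^*-1/s^*,\qquad z^*=s^*+1/s^*-2e\ge0,\qquad \psi(t)=\sqrt{t^2+4}-2.$$

Then $z^*=\psi(u^*)$, and $|\psi'(t)|\le\min\{1,|t|/2\}$. We shall twice use the implication

$$t>-1,\quad \xi=\frac{t^2}{1+t}\quad\Longrightarrow\quad |t|\le\xi+\sqrt\xi, \tag{3.1}$$

which follows from $t^2\le\xi+\xi|t|$.

Some components of $s^*$ may be arbitrarily small. Our first lemma shows that they belong to a set that can be read from $\rho$, and that the other slacks change little in total.

LEMMA 3.1. *Let $J_0=\{i\mid\Delta\rho_i>1/4\}$. Then $|J_0|\le16\Delta^2$ and $\sum_{i\notin J_0}z_i^*\le224R^2$.*

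*Proof.* The first claim follows from $\|\rho\|=1$. We drop the stars, and put $b=-\Delta\rho$ and $\zeta=\sum_{i\notin J_0}z_i$. By (2.2), $b\ge-e$. Since $\rho^T(h-b)=-\sigma(h)$, the equation $\nabla F(h)^T(h-b)=0$ can be written

$$\sum_iT_i=1+e^T(h-b),\qquad T_i=\frac{h_i(h_i-b_i)}{s_i}=s_i+\frac{1+b_i}{s_i}-2-b_i .$$

For $i\in J_0$ we have $T_i\ge s_i-7/4\ge s_i-28b_i^2$. For $i\notin J_0$,

$$T_i-\tfrac34z_i=\frac{s_i}4+\frac{1+4b_i}{4s_i}-\frac12-b_i\ \ge\ \frac{\sqrt{1+4b_i}}2-\frac12-b_i\ \ge\ -4b_i^2,$$

because $\sqrt{1+t}\ge1+t/2-t^2/2$ for $t\ge-1$.

By (3.1), $\|h\|\le\zeta+\sqrt\zeta+\sum_{J_0}s_i+4\Delta$. Using (2.1), we obtain

$$\tfrac34\zeta+\sum_{J_0}s_i-28\Delta^2\le1+\tfrac12\Big(\zeta+\sqrt\zeta+\sum_{J_0}s_i+5\Delta\Big).$$

Since $\sqrt\zeta\le1+\zeta/4$, this gives $\zeta\le12+20\Delta+224\Delta^2\le224R^2$. □

Let $J\supset J_0$ be a set of indices, and $I$ its complement. We keep the logarithms of the cut and of the constraints in $J$, and replace the others by quadratics. For $z\in\mathbb R^I$, consider

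$$\underset{h\in L}{\text{minimize}}\quad \tfrac12\|h_I-z\|^2-\sum_{i\in I}h_i-\sum_{i\in J}\log(1+h_i)-\log\sigma(h). \tag{3.2}$$

The objective equals $\frac12\|h_I-z\|^2+\sum_J\phi(h_i)-e^Th-\log\sigma(h)$. It is strictly convex and finite on $\mathcal H^0$. It tends to infinity at the boundary of its domain, and also as $\|h\|\to\infty$, by (2.1) and $\sigma(h)\le\|h\|$. Hence it has a unique minimizer $h(z)$. Define

$$U(z)=2h(z)_I-z,\qquad T(z)=\psi(U(z)).$$

LEMMA 3.2.
*(i) $h(z)$ lies in the span of $\rho$, $Pe$, $Pz$ and the $Pe_i$ with $i\in J$, where $z$ is completed by zeros.*
*(ii) $U$ and $T$ are nonexpansive, $U(z_I^*)=u_I^*$ and $T(z_I^*)=z_I^*$.*
*(iii) If $0\le z\le e/4$ and $\|U(z)\|_\infty\le1$, then $h(z)\in\mathcal H^0$ and $\tilde\delta(h(z))\le\frac98\|z-T(z)\|$.*

*Proof.* For $h$ in the domain of (3.2), set

$$s=e+h,\qquad x_I=e+z-h_I,\qquad x_J=1/s_J,\qquad \lambda=1/\sigma(h).$$

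The optimality condition is $x-\lambda\rho\perp L$. At the minimizer, $s_I+x_I=2e+z$ and $s_I-x_I=U(z)$.

(i) The vector $x-(e+z-h)$ is supported in $J$. Apply $P$ to it, and use $Ph=h$ and $Px=\lambda\rho$.

(ii) For the solutions associated with $z$ and $z'$,

$$(x-x')^T(s-s')=(\lambda-\lambda')\rho^T(h-h')=-(\lambda-\lambda')(\sigma-\sigma')\ge0.$$

The terms with $i\in J$ on the left are nonpositive. Therefore

$$\|z-z'\|^2-\|U(z)-U(z')\|^2=4(x_I-x_I')^T(s_I-s_I')\ge0 .$$

So $U$ is nonexpansive, and so is $T$, because $|\psi'|\le1$. For $z=z_I^*$, the point $h^*$ satisfies the optimality condition with $x=1/s^*$. This gives the two equalities.

(iii) Let $u=U(z)$. For $i\in I$ we have $s_i=1+(z_i+u_i)/2>0$, and

$$4(x_is_i-1)=(z_i+2)^2-u_i^2-4=(z_i-\psi(u_i))(z_i+\psi(u_i)+4).$$

The last factor lies in $[4,9/2]$. All the other complementary products equal one, and (2.3) completes the proof. □

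By (i), once the vectors $Pe_i$ with $i\in J$ are stored, evaluating $T$ takes one back substitution and the minimization of a quadratic plus $|J|+1$ logarithms in at most $|J|+3$ variables. We assume that this minimization is exact.

**Remark.** The map $T$ is a Peaceman–Rachford operator [9], and $\psi$ is essentially the smoothing function of Chen and Harker [2]. Splitting is applied to barrier problems with a fixed decomposition in [8]. A small problem containing the logarithms of new cuts is used by Goffin and Vial [4]. Giving separate treatment to the slacks that have changed much goes back to Karmarkar's partial updating [6].

**4. Recentering with a single decomposition.** Near its fixed point, $T$ contracts strongly if $J$ contains all the large components of $u^*$. To locate these components we use Halpern's iteration

$$z^{j+1}=\frac1{j+2}z^0+\frac{j+1}{j+2}T(z^j). \tag{4.1}$$

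If $T$ is nonexpansive and $\bar z$ is a fixed point, then $\|z^j-\bar z\|\le\|z^0-\bar z\|$ by induction. Lieder [7] proved that

$$\|z^j-T(z^j)\|\le2\|z^0-\bar z\|/(j+1). \tag{4.2}$$

In the algorithm, $U$ and $T$ refer to the current set $J$, and $Pe_i$ is computed when $i$ enters $J$.

ALGORITHM 4.1. *Recentering after a cut within reach.*

*Data:* $\rho$, $Pe$, $\Delta$, $\beta$ and a parameter $\varepsilon\in(0,1/2]$.

*Initialization:* Set $J=J_0$, $z=0$ and $D=224R^2$.

*Location:* WHILE $D>\varepsilon/2$:

- Set $N=\lceil64\max\{D,1\}\rceil$, run (4.1) from $z^0=z$, and set $u=U(z^{N-1})$.
- Move from $I$ to $J$ every index with $|u_i|>1$.
- Set $z=\psi(u_I)$ and $D=D/2$.

*Selection:* Set $u=U(z)$. Move to $J$ every index with $|u_i|>\varepsilon$, and delete these components from $z$.

*Contraction:* Repeat $z=T(z)$ a total of $\lceil\ell/\log(1/\varepsilon)\rceil$ times. Return $h(z)$.

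LEMMA 4.2. *Suppose that a pass of the location loop starts with $\|z-z_I^*\|\le D$. For this value of $D$, it ends with $\|z-z_I^*\|\le D/2$, and at most $D$ of the indices it moves have $|u_i^*|\le1/2$.*

*Proof.* For $i$ in the set $I$ at the start of the pass, let

$$E_i=(u_i-u_i^*)^2-(\psi(u_i)-z_i^*)^2\ge0,\qquad E=\sum_iE_i .$$

By Lemma 3.2(ii) and (4.2),

$$E\le\|z^{N-1}-z_I^*\|^2-\|T(z^{N-1})-z_I^*\|^2\le2D\cdot\frac{2D}N\le\frac{\min\{D,D^2\}}{16}.$$

Write $u_i=2\sinh\theta_i$, $u_i^*=2\sinh\theta_i^*$ and $t_i=|\theta_i-\theta_i^*|$. Then $\psi(u_i)+2=2\cosh\theta_i$, and

$$E_i=8(\cosh t_i-1)=4(\exp t_i-1)^2/\exp t_i .$$

By (3.1), $\exp t_i-1\le E_i/4+\sqrt{E_i}/2$. Since $\log\cosh$ is 1-Lipschitz, an index with $|u_i|\le1$ satisfies

$$|\psi(u_i)-z_i^*|\le2\cosh\theta_i\,(\exp t_i-1)\le\sqrt5\,(E_i/4+\sqrt{E_i}/2).$$

The new error thus has norm at most $\sqrt5(E/4+\sqrt E/2)\le\sqrt5(D/64+D/8)<D/2$.

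If $|u_i|>1$ and $|u_i^*|\le1/2$, then $t_i>0.23$ and $E_i\ge4t_i^2>1/5$. There are at most $5E\le D$ such indices. □

THEOREM 4.3. *Let the cut be within reach. Algorithm 4.1 returns $h\in\mathcal H^0$ with $\tilde\delta(h)\le\beta$. It keeps $|J|=O(R^2/\varepsilon^2)$, and uses a single decomposition and at most*

$$\frac{\ell}{\log(1/\varepsilon)}+O\Big(\frac{R^2}{\varepsilon^2}\Big)$$

*back substitutions.*

*Proof.* Initially $\|z-z_I^*\|\le D$, by Lemma 3.1. By Lemma 4.2, the selection starts with $\|z-z_I^*\|\le\varepsilon/2$, and so $\|u-u_I^*\|\le\varepsilon/2$. The indices that it moves have $|u_i^*|>\varepsilon/2$. Those that it leaves have $|u_i^*|\le3\varepsilon/2$.

From then on, $\|z-z_I^*\|\le\varepsilon/2$ implies $\|U(z)\|_\infty\le2\varepsilon\le1$. As $|\psi'|\le\varepsilon$ on $[-2\varepsilon,2\varepsilon]$, it also implies

$$\|T(z)-z_I^*\|\le\varepsilon\|z-z_I^*\|.$$

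The final $z$ therefore satisfies $\|z-z_I^*\|\le\beta/4$ and $\|z-T(z)\|\le\beta/2$. Its components lie between $0$ and $\psi(1)<1/4$. Lemma 3.2(iii) proves the first claim.

If $|u_i^*|>\varepsilon/2$, then $z_i^*\ge\varepsilon^2/20$. By Lemma 3.1, these indices together with $J_0$ number $O(R^2/\varepsilon^2)$. Any other index enters $J$ in the location loop and has $|u_i^*|\le1/2$. By Lemma 4.2, there are at most $\sum D=O(R^2)$ of those. Finally, the loop evaluates $U$ a total of $\sum N=O(R^2+\log(1/\varepsilon))$ times. Adding the counts completes the proof. □

**Cuts that meet the Dikin ellipsoid.** For $\Delta\le1$, the auxiliary problems can be avoided altogether, at the price of a bounded number of decompositions.

THEOREM 4.4. *Let $0\le\Delta\le1$. With at most one further back substitution, an explicit formula gives $h\in\mathcal H^0$ with $F(h)-F(h^*)=O(1)$. Hence $O(1)$ damped Newton steps from $h$ reach the proximity $1/4$.*

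*Proof.* We use the inequality $\sum_i\phi(v_i)\ge\phi(\|v\|)$ for $v>-e$, which holds because $\phi(t)/t^2$ is decreasing.

Suppose first that $\max_i\rho_i\le0.99$, and take $h=-1.005\rho$. All slacks are at least $0.005$, so $F(h)=\sum\phi(h_i)-e^Th-\log\sigma(h)$ is bounded above by a constant. With $t=\|h^*\|$, we have $F(h^*)\ge\phi(t)-t/2-\log t$, which is bounded below.

Otherwise we may assume that $\rho_1>0.99$. Note that $P_{11}=\|Pe_1\|^2\ge\rho_1^2$. Put

$$b=Pe_1/P_{11},\qquad\gamma=\rho_1/P_{11},\qquad w=\rho-\rho_1b,\qquad\omega=\|w\|.$$

Then $b_1=1$, $w_1=0$, $w\perp b$ and $\omega^2=1-\gamma\rho_1<0.02$. In particular $\gamma\ge1-\omega^2$. Every $h\in L$ satisfies

$$\sigma(h)+\gamma(1+h_1)=\gamma-\Delta-w^Th. \tag{4.3}$$

Let $\chi=\gamma-\Delta+\omega/2$, so that $\omega/3\le\chi\le2\gamma$. Also $\chi>0$: for $\omega=0$ this follows from (4.3) at $h^*$. Take

$$h=-\Big(1-\frac\chi{2\gamma}\Big)b-\frac w{2\omega},$$

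omitting the last term if $\omega=0$. Then $1+h_1=\chi/(2\gamma)$ and $\sigma(h)=\chi/2$. The remaining components of $h$ have norm at most $\sqrt{1/P_{11}-1}+1/2<0.65$.

Now write

$$F(h)=\sum_{i>1}\phi(h_i)+h_1-e^Th-\log\big((1+h_1)\sigma(h)\big).$$

This gives $F(h)\le O(1)-\log(\chi^2/(4\gamma))$. Let $t=\|(h_i^*)_{i>1}\|$. By (4.3), $(1+h_1^*)\sigma(h^*)\le(1+3t)^2\chi^2/(4\gamma)$. By (2.1), $h_1^*-e^Th^*\ge-3/2-t/2$. Thus

$$F(h^*)+\log(\chi^2/(4\gamma))\ge\phi(t)-t/2-3/2-2\log(1+3t).$$

The right side is bounded below for $t\ge0$, completing the proof. □

**5. Lower bounds: retrieving feasibility.** We construct $L$ while the method runs, in the manner of the resisting oracles of Nemirovsky [12]. We keep two subspaces $V\subset Z$ such that every $L$ between them is consistent with the answers given so far. The aim is to keep feasible points in $Z$ and out of $V$. The next lemma supplies the answer to one solve.

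LEMMA 5.1. *Let $Y$ be a Euclidean space of dimension at least $3$. Let $\mathcal K\subset Y$ be a polyhedral cone with nonempty interior that contains no hyperplane of $Y$. For every $g\in Y$ there is $v\in Y$ such that*

$$\langle v,g-v\rangle=0,\qquad \mathbb Rv\cap\mathcal K=\{0\},\qquad (g-v)^\perp\cap\operatorname{int}\mathcal K\ne\emptyset .$$

*Proof.* If $g=0$, take $v=0$. Otherwise, let $\langle\nu_j,\cdot\rangle\ge0$ be the facet inequalities of $\mathcal K$. There are at least two of them, and no two normals are parallel. So we may assume that $\nu_1$ is not parallel to $g$.

The first facet has dimension at least $2$, while $\operatorname{span}(g,\nu_1)\cap\nu_1^\perp$ is a line. Hence the relative interior of this facet contains a unit vector $b$ such that $g,\nu_1,b$ are independent. The vector $f(b)=g-\langle g,b\rangle b$ is then not a multiple of $\nu_1$. The hyperplane $f(b)^\perp$ contains $b$ and differs from $\nu_1^\perp$, so it meets $\operatorname{int}\mathcal K$.

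The same is true of $f(b')^\perp$ for all unit vectors $b'$ near $b$. Choose one with $\langle\nu_1,b'\rangle<0<\langle\nu_2,b'\rangle$, and take $v=\langle g,b'\rangle b'$. □

LEMMA 5.2. *Let $\Delta>0$, let $\rho\perp e$ be a unit vector, and let $B$ be a matrix with $n$ columns. Assume that $V=\mathbb R\rho$ and $Z=e^\perp$ satisfy:*

*(a) if $d\in V$ and $Bd\ge0$, then $Bd=0$;*

*(b) $Bd>0$ for some $d\in Z$.*

*Let $2k+1\le\dim BZ-\dim BV$ and $k+2\le\min\{m,n-m\}$. Then for every method making at most $k$ solves there is an $m$-dimensional subspace $L$, with $\rho\in L\subset e^\perp$, such that $Bd>0$ for some $d\in L$, while the output $h$ does not satisfy "$h\in L$, $Bh\ge0$ and $Bh\ne0$".*

*Proof.* We preserve (a) and (b). In each solve, $\dim V$ will grow by at most one and $\dim Z$ will fall by at most one. So $\dim BZ-\dim BV\ge3$ before each solve.

Consider a solve $(M,g)$, and use the inner product defined by $M$. Let $Y$ be the orthogonal complement of $V$ in $Z$, so that $\dim Y\ge3$. Let $\pi$ be the projection onto $Y$, and set

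$$\mathcal K=\pi\{d\in Z\mid Bd\ge0\}.$$

This is a polyhedral cone. By (b), its interior is the nonempty set $\pi\{d\in Z\mid Bd>0\}$.

If $y$ and $-y$ lie in $\mathcal K$, then $B(y+v_1)\ge0$ and $B(-y+v_2)\ge0$ for some $v_1,v_2\in V$. By (a), the sum of these two vectors is zero. So both vanish, and $By\in BV$. Thus, if $\mathcal K$ contained a hyperplane of $Y$, we would have $\dim BZ\le\dim BV+1$, which is false.

Lemma 5.1, applied to $\pi g$, now gives $v\in Y$. We answer with $v$ plus the projection of $g$ onto $V$, and set

$$V'=V+\mathbb Rv,\qquad Z'=Z\cap(\pi g-v)^\perp .$$

Then $V'\subset Z'$, the answer lies in $V'$, and its difference from $g$ is orthogonal to $Z'$. So the answer is correct for every $L$ between $V'$ and $Z'$. If $d\in V'$ and $Bd\ge0$, then $\pi d\in\mathbb Rv\cap\mathcal K=\{0\}$, and $d\in V$. Hence (a) persists. The last property in Lemma 5.1 gives (b) for $Z'$.

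When the method stops, $\dim V\le m-1$ and $\dim Z\ge m+1$. The vectors $d$ in (b) form an open subset of $Z$, so we can choose one outside $V+\mathbb Rh$. Take an $m$-dimensional $L$ between $V+\mathbb Rd$ and $Z$. If $h\notin V$, then $h\notin V+\mathbb Rd$, and we can choose $L$ so that $h\notin L$. If $h\in V$, the conclusion follows from (a). □

At an exact center, every $h\in\mathcal H$ satisfies $\rho^Th=\rho^T(e+h)\ge n\min_i\rho_i$. So $\mathcal H^0\ne\emptyset$ forces $\Delta<-n\min_i\rho_i$. The next theorem therefore covers the data of every cut beyond reach at an exact center.

THEOREM 5.3. *Let $\rho\in\mathbb R^n$ be a unit vector orthogonal to $e$, let $2\le m\le n-2$, and let*

$$1/\max_i\rho_i<\Delta<-n\min_i\rho_i .$$

*For every method making at most $\min\{m,n-m\}-2$ solves, there is an instance with these data, with $Pe=0$ and $\mathcal H^0\ne\emptyset$, on which the output is not in $\mathcal H$.*

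*Proof.* Define

$$Bd=\Delta d-(\rho^Td)e. \tag{5.1}$$

This map is injective, so $\dim B(e^\perp)-\dim B(\mathbb R\rho)=n-2$. The vector $B\rho=\Delta\rho-e$ has entries of both signs, which gives (a). If $\rho_j$ is the smallest component of $\rho$, then $d=ne_j-e$ satisfies (b). Take $L$ from Lemma 5.2.

Every $h\in\mathcal H$ is nonzero and satisfies $Bh\ge0$. So the output is not in $\mathcal H$.

Let $d\in L$ satisfy $Bd>0$. Summing the components shows that $\rho^Td<0$. If we scale $d$ so that $\rho^Td=-\Delta$, then $d>-e$. A slightly larger multiple of $d$ lies in $\mathcal H^0$. □

COROLLARY 5.4. *Let $\Delta>1$. For all large $m$ and $n=2m$, no method with $m-2$ solves finds a point of the new polytope for all cuts of depth $\Delta$, even from exact centers.*

*Proof.* Choose $\varphi\in(0,\pi/2)$ with $\Delta\cos\varphi>1$. Let $\rho$ be the normalized projection of $(\cos\varphi,-\sin\varphi,0,\dots,0)$ onto $e^\perp$. As $n$ grows, $\rho_1\to\cos\varphi$ and $\rho_2\to-\sin\varphi$, so Theorem 5.3 applies. □

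For comparison, $\rho$ and the projections of $m-1$ generic vectors span all of $L$.

**Remark.** The step from depth one to slightly greater depths is equally large for algorithms outside our class. Take any instance with $a^Ty^0>K$, and an integer $W\ge1$. Add a variable $t$, the constraint $t\ge0$, and $W$ copies of the constraint $t\le W+1$. The barrier of these constraints is minimized at $t=1$, with second derivative $1+1/W$. So $(y^0,1)$ has the same proximity as $y^0$. The cut

$$t+\frac{a^Ty-K}{W(a^Ty^0-K)}\le0$$

is violated by $1+1/W$ at this point, and its depth is at most $(1+1/W)^{3/2}$. The polytope that it leaves projects onto $\tilde\Omega$. Thus any algorithm for the depths up to $(1+1/W)^{3/2}$ retrieves feasibility after cuts of every depth.

Lemma 5.2 also shows that the term $R^2$ in Theorem 4.3 is needed.

THEOREM 5.5. *A method which finds a point of $\mathcal H^0$ for all cuts of depth $\Delta$ within reach makes at least $\frac12\lfloor\Delta^2/2\rfloor$ solves on some instance with $Pe=0$.*

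*Proof.* Let $p=\lfloor\Delta^2/2\rfloor$, which we may assume positive. Take $m=p+2$ and $n=2m$. Let $\rho$ have $p$ components equal to $1/\Delta$, then $p$ equal to $-1/\Delta$, then the pair $\pm\sqrt{1/2-p/\Delta^2}$, and two zeros. It is a unit vector orthogonal to $e$. We have $\Delta\rho_i=1$ for $i\le p$ and $\Delta\rho_i<1$ for $i>p$. So the cut is within reach.

Let $B_1$ consist of the first $p$ rows of the matrix $B$ in (5.1). Then $B_1\rho=0$. These rows and $e$ are linearly independent, as one sees by looking first at a zero component of $\rho$ and then at a negative one. Hence $B_1$ maps $e^\perp$ onto $\mathbb R^p$, and Lemma 5.2 applies to $B_1$ whenever $2k+1\le p$.

Every $h\in\mathcal H^0$ has $B_1h>0$, so the output is not in $\mathcal H^0$. If $d\in L$ and $B_1d>0$, then $B(d-t\rho)>0$ for large $t$. As in Theorem 5.3, this gives $\mathcal H^0\ne\emptyset$. □

**6. Lower bounds: the precision.** With $k$ back substitutions, Algorithm 4.1 gains a factor of roughly $R/\sqrt k$ in each. A similar rate is known for conjugate gradients on Hilbert–Schmidt perturbations of the identity [14]. We show that no method using a single decomposition does essentially better.

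THEOREM 6.1. *Suppose that a method uses a single decomposition and at most $k$ further back substitutions, and reaches the proximity $\beta$ for all cuts of depth $\Delta$ within reach, from exact centers. Then*

$$\ell\le(k+2)\Big(\tfrac12\log(1+k/R^2)+O(1)\Big).$$

*Proof.* Let $m=\lceil C(k+R^2)\rceil$, where $C\ge3$ is a large absolute constant, and let $n=2m+1$. Let $\Sigma$ be the diagonal matrix with $m$ entries $1$, then $m$ entries $-1$, and a last entry $0$. Take $\rho=\Sigma e/\sqrt{2m}$. Since $\Delta<\sqrt{2m}$, the affine-scaling ray contains interior points of the new polytope, whatever $L$ is chosen. For a subspace $V$ with $\rho\in V\subset e^\perp$, let $h_V$ be the minimizer of $F$ on $V$.

*The starting point.* On the line $\mathbb R\rho$, the minimizer is $h^0=-t\rho$, where

$$t(t-\Delta)=1-\varepsilon^2,\qquad\varepsilon=t/\sqrt{2m}.$$

So $t\le R$, and $\varepsilon$ is as small as we wish if $C$ is large. Also $t\ge\max\{\Delta,1/2\}\ge R/3$. Direct substitution gives

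$$\nabla F(h^0)=(\varepsilon^2e_n-e)/(1-\varepsilon^2).$$

The projection of this vector onto $e^\perp$ has norm between $\varepsilon^2/2$ and $2\varepsilon^2$.

*Comparing minimizers.* For two points with slacks $(s,\sigma)$ and $(s',\sigma')$,

$$\nabla F(h')-\nabla F(h)=H(h'-h),\qquad H=\mathrm{diag}\Big(\frac1{ss'}\Big)+\frac{\rho\rho^T}{\sigma\sigma'}. \tag{6.1}$$

Apply this to $h^0$ and $h_V$, and multiply by $d=h_V-h^0$. We get $d^THd\le2\varepsilon^2\|d\|$, and hence $\|d\|\le2\varepsilon^2(1+\varepsilon)(1+\varepsilon+\|d\|)$. So $\|h_V-h^0\|\le3\varepsilon^2$ for every $V$. For any two such minimizers, it follows that $1/(s_is_i')=1+2\varepsilon\Sigma_{ii}+O(\varepsilon^2)$.

Now let $\rho\in V\subset V'\subset Z\subset e^\perp$. Let $q$ be the projection of $\nabla F(h_V)$ onto $Z$, which is orthogonal to $V$. We call $q$ the *residual* of $(V,Z)$. For $d=h_{V'}-h_V$, (6.1) gives $d^THd=-q^Td$, and so $\|d\|\le2\|q\|$. Therefore every unit vector $v\in Z$ orthogonal to $\rho$ satisfies

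$$v^T\nabla F(h_{V'})=v^Tq+v^Td+2\varepsilon v^T\Sigma d+O(\varepsilon^2)\|q\|. \tag{6.2}$$

If moreover $v\in V'$, the left side vanishes, and

$$v^Td=-v^Tq+O(\varepsilon)\|q\|. \tag{6.3}$$

*Answering a solve.* We start with $V=\mathbb R\rho$ and $Z=e^\perp$, whose residual has norm at least $\varepsilon^2/2$. Each solve will add one dimension to $V$ and remove at most two from $Z$.

Let $q\ne0$ be the current residual, $\hat q=q/\|q\|$ and $Y=Z\cap V^\perp$. Given $g$, write its projection onto $Y$ as $\gamma\hat q+g'$, with $g'\perp q$. The vectors of $Y$ orthogonal to $q$ and $g'$ form a subspace of $\mathbb R^n$ of codimension at most $3k+1<m$. So this subspace contains unit vectors $w_+$ and $w_-$ with $\Sigma w_\pm=\pm w_\pm$. Set

$$w=\frac{w_++w_-}{\sqrt2},\qquad v=\frac{\hat q+w}{\sqrt2},\qquad V'=V+\mathbb Rv,\qquad Z'=Z\cap\{g',\hat q-w\}^\perp .$$

Then $V'\subset Z'$. We answer with the projection of $g$ onto $V'$. The difference between $g$ and the answer is $g'+\gamma(\hat q-w)/2$ plus a vector orthogonal to $Z$. So the answer equals $Pg$ for every $L$ between $V'$ and $Z'$.

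The unit vector $w'=\Sigma w$ lies in $Z'$ and is orthogonal to $q$ and to $V'$. Since $d\in V'$ and $w\perp V$, (6.3) gives

$$w'^T\Sigma d=w^Td=v^Td/\sqrt2=-\|q\|/2+O(\varepsilon)\|q\|.$$

Applying (6.2) to $w'$, we find that the new residual $q'$ satisfies

$$w'^Tq'=-\varepsilon\|q\|+O(\varepsilon^2)\|q\|.$$

Hence $\|q'\|\ge\varepsilon\|q\|/2$.

*The output.* When the method stops, $\|q\|\ge2(\varepsilon/2)^{k+2}$, $\dim V\le m-1$ and $\dim Z\ge m+1$. Its output $h$ must lie in $V$, for otherwise some $m$-dimensional $L$ between $V$ and $Z$ would not contain it.

Choose an $m$-dimensional $L$ between $V+\mathbb Rq$ and $Z$. Apply (6.3) with $V'=L$ and $v=\hat q$. Since $\hat q\perp V$, we obtain

$$\|h^*-h\|\ge|\hat q^Th^*|=|\hat q^Td|\ge\|q\|/2.$$

On the other hand, (2.4) gives $\|(h^*-h)/(e+h)\|\le4\beta/3\le1/3$. So $e+h\le\frac32(e+h^*)\le2e$, and $\|h^*-h\|\le3\beta$. We conclude that

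$$\beta\ge\tfrac13(\varepsilon/2)^{k+2},\qquad\text{where}\quad \varepsilon\ge R/(3\sqrt{2m}).$$

Taking logarithms completes the proof. □

We can now put the bounds together. Let $k^*(\Delta,\beta)$ be the least number of back substitutions, including the initial two, with which a method using a single decomposition reaches the proximity $\beta$. The method must succeed on all instances, of all sizes, that have $\|Pe\|\le1/2$, $\mathcal H^0\ne\emptyset$ and a cut of depth $\Delta$ within reach.

THEOREM 6.2. *For $\Delta\ge0$ and $0<\beta\le1/4$,*

$$k^*(\Delta,\beta)=\Theta\Big(R^2+\frac{\ell}{\log(2+\ell/R^2)}\Big).$$

*For fixed $\Delta$ and $\beta\to0$, $k^*(\Delta,\beta)=(2+o(1))\,\ell/\log\ell$.*

*Proof.* For the upper bounds we use Theorem 4.3. If $\ell\le16R^2$, take $\varepsilon=1/2$. Otherwise take $\varepsilon=(\ell/R^2)^{-1/4}$. For fixed $\Delta$ and large $\ell$, the choice $\varepsilon=(\log\ell)/\sqrt\ell$ gives $(2+o(1))\ell/\log\ell$.

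For the lower bounds, Theorem 5.5 gives $k^*\ge1+\Delta^2/4\ge R^2/5$. By Theorem 6.1, either $k^*\ge\ell$ or

$$k^*\ge\frac{\ell}{\frac12\log(1+\ell/R^2)+O(1)} .$$

Both claims follow. □
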